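\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[sort]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example*}{Rosenbrock example}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\M}{\mathcal{M}}

\title{Wasserstein de-initialization without measurable selection}
\author{Claude}
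\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Wasserstein de-initialization theorem of \cite{hasenpflug2026} bounds the distance between two runs of a Markov chain by the distance between two runs of an auxiliary process.
Its proof rests on a measurable selection theorem for optimal couplings.
This article gives a short proof of the full statement that needs neither measurable selection nor Kantorovich duality:
we average finitely many couplings and take one weak limit.
Beyond basic integration theory, only the portmanteau theorem and Prokhorov's theorem are used.
We also obtain short proofs of the estimates that are needed for linchpin variable sampling, Gibbs sampling and slice sampling.
\end{abstract}

\section{Introduction}

Many Markov chain Monte Carlo methods remember their starting point only through some simpler quantity, such as one block of coordinates or the value of the target density.
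One then expects the whole chain to converge at least as fast as this quantity does.
A toy example, which we borrow from \cite{hasenpflug2026}, shows the mechanism.

\begin{example*}
Consider the distribution on $\mathbb{R}^2$ whose first coordinate has law $\mathcal{N}(1,10)$ and whose second coordinate has law $\mathcal{N}(y^2,0.1)$ when the first one equals $y$.
To sample from it, run a real-valued Metropolis chain $(Y_n)$ for the first coordinate, and at time $n$ output a point drawn from $D(Y_n,\cdot)$, where
\[
	D(y,\cdot):=\delta_y\otimes\mathcal{N}(y^2,0.1).
\]
If $Y_n$ has law $\xi$, then the output has law $\xi D$.
The initial state affects $\xi$, but it does not affect $D$.
\end{example*}

\cite{roberts2001} call such a process $(Y_n)$ de-initializing, and show that it controls the convergence of the chain in total variation.
\citet[Theorem 5]{hasenpflug2026} proves the corresponding result for $q$-Wasserstein distances induced by lower semi-continuous pseudo metrics on Polish spaces.
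The substance of that theorem is the passage from a Lipschitz bound for the pairs $D(y_1,\cdot),D(y_2,\cdot)$ to the same bound for all pairs of mixtures $\xi_1D,\xi_2D$.
For finitely supported $\xi_1,\xi_2$ this is immediate, since one can choose a good coupling for each pair $(y_1,y_2)$ and average.
In general the average is an integral, and the couplings have to depend measurably on $(y_1,y_2)$.
See the discussion following \citet[Proposition 8.52]{lin2026} for a recent account of this obstacle.

Our aim is to show that finite averages suffice.
The obvious attempt, to approximate $\xi D$ by finite mixtures in Wasserstein distance and use the triangle inequality, fails in this generality.
In the Rosenbrock example every finite mixture lives on finitely many vertical lines, so for the discrete metric it has distance one from the target.
It is enough, however, to approximate weakly, provided the cost does not go up.
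We therefore sort the pairs $(y_1,y_2)$ into finitely many cells according to the rounded probabilities that $D(y_1,\cdot)$ and $D(y_2,\cdot)$ give to finitely many open sets.
Any point of a cell then represents it well enough, and we are free to take one whose cost is at most the average over the cell.

The inequality for mixtures is well known, see \citet[Theorem 4.8]{villani2009}, and our contribution concerns only its proof.
There are two standard routes to it.
The first selects optimal couplings measurably.
It is taken by \cite{hasenpflug2026}, who quotes \citet[Theorem 1.1]{zhang2000}, and for continuous metrics by \citet[Lemma 3.3]{kuwada2010}.
The second integrates the constraint in the Kantorovich duality theorem \citep[Theorem 5.10]{villani2009}.
Each route is brief once its main tool is granted, and in each the work lies in that tool. Remark \ref{R: comparison} compares them with our argument.
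\citet[Appendix B]{delmoral2025} also treat lower semi-continuous costs without an optimal coupling kernel for the given cost, by way of bounded continuous approximations of it.

Closest in spirit to our proof is the work of \cite{savare2022}, who characterize the transport cost as the largest sublinear and weakly lower semi-continuous extension of the cost between Dirac measures.
Using this characterization directly would require $\xi\mapsto\xi D$ to be weakly continuous, whereas here $D$ need only be measurable.
The inequality for mixtures can also be viewed as Jensen's inequality for a convex function of measures, see \cite{perlman1974} for Jensen's inequality in infinite dimensions.
Our two steps have classical origins.
The first is the approximation of an integral by Lebesgue sums, and the second is the compactness argument behind the existence of optimal couplings \citep[Theorem 4.1]{villani2009}.

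Section \ref{S: Preliminaries} fixes the notation and recalls the definitions.
Section \ref{S: main} states the theorem and contains its complete proof.
Section \ref{S: Applications}, on which the theorem does not depend, turns to the three samplers studied by \cite{hasenpflug2026}.

\section{Preliminaries}\label{S: Preliminaries}

\subsection{General notation}

A Polish space $\X$ always carries its Borel $\sigma$-algebra, and $\M_\X$ is the set of probability measures on it.
For a probability measure $\mu$ and Markov kernels $K,H$ between matching spaces, we write $\mu K:=\int K(x,\cdot)\,\mu(\d x)$ and $KH(x,\cdot):=K(x,\cdot)H$, so that $\mu(KH)=(\mu K)H$.
The image of $\mu$ under a measurable map $f$ is $f(\mu)$.
We write $r\wedge s$ for the minimum of $r$ and $s$, and set $0\cdot\infty:=0$.

We use two facts about probability measures on a Polish space, see \citet[Theorems 2.1, 5.1 and 5.2]{billingsley1999}.
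\begin{itemize}
	\item \emph{Portmanteau theorem.}
	We have $\mu_k\to\mu$ weakly if and only if $\liminf_k\mu_k(\mathsf{G})\geq\mu(\mathsf{G})$ for all open sets $\mathsf{G}$.
	In this case $\int f\,\d\mu\leq\liminf_k\int f\,\d\mu_k$ for all lower semi-continuous $f\geq0$, by Fatou's lemma applied to $\int_0^\infty\mu_k(f>t)\,\d t$.
	\item \emph{Prokhorov's theorem.}
	A weakly convergent sequence is tight, and a tight sequence has a weakly convergent subsequence.
	Here $(\mu_k)$ is \emph{tight} if for each $\varepsilon>0$ some compact set has $\mu_k$-measure at least $1-\varepsilon$ for all $k$.
\end{itemize}

\subsection{Wasserstein distances}

For $\mu,\nu\in\M_\X$, let $\mathcal{C}(\mu,\nu)$ be the set of their \emph{couplings}, that is, of probability measures on $\X^2$ with marginals $\mu$ and $\nu$.
For a measurable cost $c:\X^2\to[0,\infty)$ and $q\in[1,\infty)$, set
\[
	W_c(\mu,\nu):=\inf_{\gamma\in\mathcal{C}(\mu,\nu)}\int c\,\d\gamma
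	\qquad\text{and}\qquad
	W_c^{(q)}(\mu,\nu):=W_{c^q}(\mu,\nu)^{1/q}.
\]
We impose no moment conditions, so these quantities may be infinite.

\subsection{De-initialization}

The following notion is due to \cite{roberts2001}.
We use it in the form given by \citet[Construction 1 and Definition 2]{hasenpflug2026}.

\begin{definition}\label{D: de-initialization}
Let $\X,\Y$ be Polish spaces and $K$ a Markov kernel on $\X$.
Suppose that some measurable space carries probability measures $\mathbb{P}_\mu$, $\mu\in\M_\X$, together with $\X$-valued random variables $X_0,X_1,\ldots$ and $\Y$-valued random variables $Y_1,Y_2,\ldots$, with the following properties.
\begin{enumerate}[label=\alph*)]
	\item Under $\mathbb{P}_\mu$, the sequence $(X_n)$ is a Markov chain with kernel $K$ started from $\mu$.
	\item For each $n\in\mathbb{N}$, the formula $Q_n(x,\cdot):=\mathbb{P}_{\delta_x}(Y_n\in\cdot)$ defines a Markov kernel.
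	\item For each $n\in\mathbb{N}$, there is a Markov kernel $D_n$ from $\Y$ to $\X$ which, under every $\mathbb{P}_{\delta_x}$, is a version of the conditional distribution of $X_n$ given $Y_n$.
\end{enumerate}
Then the mapping $\Pi(\mu,n):=\mu Q_n$ is called \emph{de-initializing} for $K$.
\end{definition}

\section{Wasserstein de-initialization}\label{S: main}

We work under the hypotheses of \cite{hasenpflug2026}.

\begin{assumption}\label{A: setting}
The spaces $\X$ and $\Y$ are Polish, $\d_\X$ and $\d_\Y$ are lower semi-continuous pseudo metrics on them, and $q\in[1,\infty)$.
\end{assumption}

\begin{definition}\label{D: Lipschitz}
Let $C\in[0,\infty)$.
A Markov kernel $D$ from $\Y$ to $\X$ is \emph{$C$-Lipschitz} if
\[
	W^{(q)}_{\d_\X}\big(D(y_1,\cdot),D(y_2,\cdot)\big)\leq C\cdot\d_\Y(y_1,y_2),\qquad\forall\,y_1,y_2\in\Y.
\]
A de-initializing mapping is \emph{$q$-Wasserstein de-initializing with constant $C$} if all kernels $D_n$ in Definition \ref{D: de-initialization} can be taken to be $C$-Lipschitz.
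\end{definition}

\begin{theorem}[{\citealp[Theorem 5]{hasenpflug2026}}]\label{T: main}
Under Assumption \ref{A: setting}, suppose that $\Pi$ is $q$-Wasserstein de-initializing for $K$ with constant $C$. Then
\[
	W^{(q)}_{\d_\X}(\mu K^n,\nu K^n)\leq C\cdot W^{(q)}_{\d_\Y}\big(\Pi(\mu,n),\Pi(\nu,n)\big),
	\qquad\forall\,n\in\mathbb{N},\ \mu,\nu\in\M_\X.
\]
\end{theorem}

We first prove the inequality for mixtures.

\begin{lemma}\label{L: mixtures}
Let $\X$ be Polish and $c:\X^2\to[0,\infty)$ lower semi-continuous.
Let $(\Z,\mathcal{Z},\eta)$ be a probability space, $P_1,P_2$ Markov kernels from $\Z$ to $\X$, and $h:\Z\to[0,\infty)$ measurable.
If $W_c\big(P_1(z,\cdot),P_2(z,\cdot)\big)\leq h(z)$ for all $z\in\Z$, then
\[
	W_c(\eta P_1,\eta P_2)\leq\int h\,\d\eta.
\]
\end{lemma}

\begin{proof}
We may assume that $h$ is integrable.
Let $\U_1,\U_2,\ldots$ list the finite unions of sets from a countable base of $\X$.

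\textit{Step 1: Finite averages.}
Fix $k\in\mathbb{N}$.
Partition $\Z$ into finitely many measurable cells according to the values of the integers $\lfloor kP_j(z,\U_i)\rfloor$, where $j\in\{1,2\}$ and $i\leq k$, and discard the cells of measure zero.
In each remaining cell $\A$, pick a point $z_\A$ at which $h$ is at most its $\eta$-average over $\A$.
Then pick a coupling $\gamma_\A$ of $P_1(z_\A,\cdot)$ and $P_2(z_\A,\cdot)$ with $\int c\,\d\gamma_\A\leq h(z_\A)+1/k$.
The probability measure $\gamma_k:=\sum_\A\eta(\A)\gamma_\A$ satisfies
\begin{equation}\label{Eq: cost}
	\int c\,\d\gamma_k\leq\sum_\A\eta(\A)h(z_\A)+\frac1k\leq\int h\,\d\eta+\frac1k.
\end{equation}
By the choice of the cells, its $j$th marginal $\gamma_k^j$ satisfies
\begin{equation}\label{Eq: marginals}
	\big|\gamma_k^j(\U_i)-\eta P_j(\U_i)\big|
	\leq\sum_\A\int_\A\big|P_j(z_\A,\U_i)-P_j(z,\U_i)\big|\,\eta(\d z)\leq\frac1k,\qquad i\leq k.
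\end{equation}

\textit{Step 2: The limit.}
Every open set $\mathsf{G}\subseteq\X$ is an increasing union of sets $\U_i$, so \eqref{Eq: marginals} gives
\[
	\liminf_{k\to\infty}\gamma_k^j(\mathsf{G})\geq\sup_{i:\,\U_i\subseteq\mathsf{G}}\eta P_j(\U_i)=\eta P_j(\mathsf{G}).
\]
Hence $\gamma_k^j\to\eta P_j$ weakly.
By Prokhorov's theorem both sequences of marginals are tight.
Since products of compact sets are compact, $(\gamma_k)$ is tight too, and a subsequence converges weakly to some $\gamma$.
The coordinate projections are continuous, so $\gamma\in\mathcal{C}(\eta P_1,\eta P_2)$.
Finally, the portmanteau theorem and \eqref{Eq: cost} give $\int c\,\d\gamma\leq\int h\,\d\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T: main}]
Let $D$ be a $C$-Lipschitz kernel, $\xi_1,\xi_2\in\M_\Y$ and $\eta\in\mathcal{C}(\xi_1,\xi_2)$.
Apply Lemma \ref{L: mixtures} on $\Z=\Y^2$ with $P_j((y_1,y_2),\cdot)=D(y_j,\cdot)$, $c=\d_\X^q$ and $h=C^q\d_\Y^q$.
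As $\eta P_j=\xi_jD$, taking the infimum over $\eta$ and then $q$th roots yields
\begin{equation}\label{Eq: extension}
	W^{(q)}_{\d_\X}(\xi_1D,\xi_2D)\leq C\cdot W^{(q)}_{\d_\Y}(\xi_1,\xi_2).
\end{equation}
Conditioning on $Y_n$ under $\mathbb{P}_{\delta_x}$ shows that $K^n=Q_nD_n$.
Thus $\mu K^n=\Pi(\mu,n)D_n$ and $\nu K^n=\Pi(\nu,n)D_n$, and the claim is \eqref{Eq: extension} for $D=D_n$.
\end{proof}

The proof uses no topology on $\Y$, and neither symmetry nor the triangle inequality for the two costs.
So the theorem holds as well for any measurable space $\Y$, any measurable $\d_\Y\geq0$ and any lower semi-continuous $\d_\X\geq0$.

\begin{remark}\label{R: comparison}
Both standard routes already contain the compactness argument of Step 2. Everything they need beyond it is replaced by the rounding in Step 1.
\begin{enumerate}[label=\alph*)]
	\item To select optimal couplings, one first uses this compactness argument to show that they exist and that $W_c$ is lower semi-continuous.
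	One then establishes measurability properties of the set of optimal couplings inside the space of measures, and invokes an abstract selection theorem.
	This is the theorem of Kuratowski and Ryll-Nardzewski in \citet[Appendix C]{kulik2018}, and that of Jankov and von Neumann or of Arsenin and Kunugui in \citet[Section 3]{toneian2026}.
	Step 1 makes only finitely many choices, so no question of measurability arises.
	\item Kantorovich duality writes $W_c$ as a supremum of weakly continuous linear functionals, from which Lemma \ref{L: mixtures} follows by integration.
	Besides compactness, its proof has to produce these functionals.
	\citet[Theorem 5.10]{villani2009} does so through cyclical monotonicity and an approximation of the cost, and \cite{savare2022} through the Fenchel--Moreau theorem.
	Step 1 needs no dual functions and no separation theorem, and it leaves the cost unchanged.
\end{enumerate}
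\end{remark}

\section{Applications}\label{S: Applications}

When applying Theorem \ref{T: main}, \cite{hasenpflug2026} integrates families of couplings in two more places, namely in Lemmas 15 and 21 of that paper.
Section \ref{S: main} covers both.

\subsection{Linchpin variable sampling and Gibbs sampling}

For these samplers, the Lipschitz condition is checked with the following estimate \citep[Lemma 21]{hasenpflug2026}.
Let $\mathsf{E}_0,\mathsf{E}_1,\mathsf{E}_2$ be Polish spaces with lower semi-continuous metrics $\d_0,\d_1,\d_2$.
Equip $\mathsf{E}_1\times\mathsf{E}_2$ with a lower semi-continuous metric that is at most $\d_1+\d_2$, for instance any $\ell^p$-combination of the two.

\begin{corollary}
Let $S$ be a $C_1$-Lipschitz kernel from $\mathsf{E}_0$ to $\mathsf{E}_1$, and $T$ a $C_2$-Lipschitz kernel from $\mathsf{E}_1$ to $\mathsf{E}_2$.
Let $(S\otimes T)(x,\cdot)$ be the law of $(y,z)$, where $y$ is drawn from $S(x,\cdot)$ and then $z$ from $T(y,\cdot)$.
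Then $S\otimes T$ is $C_1(1+C_2)$-Lipschitz.
\end{corollary}

\begin{proof}
Set $D(y,\cdot):=\delta_y\otimes T(y,\cdot)$.
Attaching the constants $y_1,y_2$ to a coupling of $T(y_1,\cdot)$ and $T(y_2,\cdot)$ gives a coupling of $D(y_1,\cdot)$ and $D(y_2,\cdot)$.
So $D$ is $(1+C_2)$-Lipschitz by Minkowski's inequality.
Since $S\otimes T=SD$, the claim follows from \eqref{Eq: extension}.
\end{proof}

\subsection{Slice sampling}

Let $\X$ be a Polish space with a lower semi-continuous pseudo metric $\d_\X$ and a $\sigma$-finite measure $\varrho$, and take $q=1$.
The target is $\pi(\d x)\propto p(x)\varrho(\d x)$, where $p:\X\to(0,\infty)$ is measurable with $0<\int p\,\d\varrho<\infty$.
Set $b:=\sup p$ and $\ell(t):=\varrho(p>t)$.

\begin{assumption}\label{A: slice}
The range $p(\X)$ is an interval, and $b$ is also the essential supremum of $p$.
The restriction of $\ell$ to $p(\X)$ is continuous and strictly decreasing, and it tends to $0$ at $b$.
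\end{assumption}

For $0<t<b$ we have $0<\ell(t)<\infty$, and we write $\varrho_t$ for the normalized restriction of $\varrho$ to $\{p>t\}$.
The \emph{ideal slice sampler} is
\[
	\mathtt{S}(x,\cdot):=R(p(x),\cdot),\qquad\text{where}\quad R(t,\cdot):=\int_0^1\varrho_{st}\,\d s,\quad t\in p(\X).
\]
It leaves $\pi$ invariant, because $\int p(x)\mathtt{S}(x,\A)\,\varrho(\d x)=\int_0^b\ell(t)\varrho_t(\A)\,\d t=\int_\A p\,\d\varrho$.

Fix $\alpha\geq0$ and $\kappa>0$.
Set $g(u):=(u/\kappa)^\alpha$ if $\alpha>0$, and $g(u):=\ln u$ if $\alpha=0$. In the latter case we require $\ell>0$ on $p(\X)$.
Then $m(r,t):=|g(\ell(r))-g(\ell(t))|$ is defined for $r,t\in(0,b)\cup p(\X)$ and is a continuous pseudo metric on $p(\X)$.

\begin{proposition}[{\citealp[Proposition 14]{hasenpflug2026}}]
Under Assumption \ref{A: slice}, let $\beta,C\in[0,\infty)$ satisfy
\begin{enumerate}[label=(\roman*)]
	\item $\int_0^1m(sr,st)\,\d s\leq\beta\, m(r,t)$ for all $r,t\in p(\X)$,
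	\item $W_{\d_\X}(\varrho_r,\varrho_t)\leq C\,m(r,t)$ for all $r,t\in(0,b)$.
\end{enumerate}
Then
\[
	W_{\d_\X}(\mu\mathtt{S}^n,\pi)\leq C(1+\alpha)\Big(\frac{\beta}{1+\alpha}\Big)^nW_m\big(p(\mu),p(\pi)\big),
	\qquad\forall\,n\in\mathbb{N},\ \mu\in\M_\X.
\]
\end{proposition}

The original proof calculates a Wasserstein distance on $p(\X)$ explicitly from distribution functions.
An upper bound is enough, and we obtain it from a common uniform random variable.
This device is familiar for slice samplers, compare \cite{roberts1999} and \cite{natarovskii2021}.

\begin{proof}
Let $\ell^*$ be the supremum of $\ell$ on $p(\X)$.
For $0<u<\varrho(\X)$ there is a unique $\tau(u)\in p(\X)$ with $\ell(\tau(u))=u\wedge\ell^*$.
For $u<\ell^*$ this follows from Assumption \ref{A: slice}.
Otherwise $\ell^*<\varrho(\X)$, which forces $p$ to attain its infimum, and $\tau(u)=\min p$.

Let $V$ be uniform on $(0,1)$. For $t\in(0,b)$ and $a\in p(\X)$,
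\[
	\mathbb{P}\big(\tau(V\ell(t))>a\big)=\mathbb{P}\big(V\ell(t)<\ell(a)\big)=1\wedge\frac{\ell(a)}{\ell(t)}=\varrho_t(p>a),
\]
so $\tau(V\ell(t))$ has law $p(\varrho_t)$.
Use the same $V$ for two levels $r,t\in(0,b)$.
As $g$ is increasing, truncation at $\ell^*$ can only reduce differences of its values, and hence
\begin{equation}\label{Eq: levels}
	W_m\big(p(\varrho_r),p(\varrho_t)\big)\leq\mathbb{E}\big|g(V\ell(r))-g(V\ell(t))\big|=\mathbb{E}[V^\alpha]\,m(r,t)=\frac{m(r,t)}{1+\alpha}.
\end{equation}

Now apply Lemma \ref{L: mixtures} with $\eta$ uniform on $\Z=(0,1)$.
By (ii) and (i), the kernel $R$ is $C\beta$-Lipschitz from $(p(\X),m)$ to $(\X,\d_\X)$.
By \eqref{Eq: levels} and (i), the kernel $\mathtt{L}(t,\cdot):=p(R(t,\cdot))$ on $(p(\X),m)$ is $\beta/(1+\alpha)$-Lipschitz.
Induction gives $\mu\mathtt{S}^n=p(\mu)\mathtt{L}^{n-1}R$, and in particular $\pi=p(\pi)\mathtt{L}^{n-1}R$.
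Applying \eqref{Eq: extension} once to $R$ and $n-1$ times to $\mathtt{L}$ proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Billingsley(1999)]{billingsley1999}
P.~Billingsley.
\emph{Convergence of Probability Measures}. Wiley, 2nd edition, 1999.

\bibitem[Del Moral and Gerber(2025)]{delmoral2025}
P.~Del Moral and M.~Gerber.
On the Kantorovich contraction of Markov semigroups. arXiv:2511.08111, 2025.

\bibitem[Hasenpflug(2026)]{hasenpflug2026}
M.~Hasenpflug.
Wasserstein de-initialization for Markov chains. arXiv:2610.10234, 2026.

\bibitem[Kulik and Scheutzow(2018)]{kulik2018}
A.~Kulik and M.~Scheutzow.
Generalized couplings and convergence of transition probabilities.
\emph{Probability Theory and Related Fields}, 171:333--376, 2018. arXiv:1512.06359.

\bibitem[Kuwada(2010)]{kuwada2010}
K.~Kuwada.
Duality on gradient estimates and Wasserstein controls.
\emph{Journal of Functional Analysis}, 258:3758--3774, 2010.

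\bibitem[Lin(2026)]{lin2026}
Z.~Lin.
Mathematical foundations of statistical distances and divergences. arXiv:2612.09398, 2026.

\bibitem[Natarovskii et~al.(2021)]{natarovskii2021}
V.~Natarovskii, D.~Rudolf and B.~Sprungk.
Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling.
\emph{Annals of Applied Probability}, 31:806--825, 2021.

\bibitem[Perlman(1974)]{perlman1974}
M.~D. Perlman.
Jensen's inequality for a convex vector-valued function on an infinite-dimensional space.
\emph{Journal of Multivariate Analysis}, 4:52--65, 1974.

\bibitem[Roberts and Rosenthal(1999)]{roberts1999}
G.~O. Roberts and J.~S. Rosenthal.
Convergence of slice sampler Markov chains.
\emph{Journal of the Royal Statistical Society, Series B}, 61:643--660, 1999.

\bibitem[Roberts and Rosenthal(2001)]{roberts2001}
G.~O. Roberts and J.~S. Rosenthal.
Markov chains and de-initializing processes.
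\emph{Scandinavian Journal of Statistics}, 28:489--504, 2001.

\bibitem[Savar\'e and Sodini(2022)]{savare2022}
G.~Savar\'e and G.~E. Sodini.
A simple relaxation approach to duality for optimal transport problems in completely regular spaces.
\emph{Journal of Convex Analysis}, 29:1--12, 2022.

\bibitem[Toneian(2026)]{toneian2026}
D.~Toneian.
Measurable universality and selection in optimal transport. arXiv:2611.37551, 2026.

\bibitem[Villani(2009)]{villani2009}
C.~Villani.
\emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem[Zhang(2000)]{zhang2000}
S.~Zhang.
Existence and application of optimal Markovian coupling with respect to non-negative lower semi-continuous functions.
\emph{Acta Mathematica Sinica, English Series}, 16:261--270, 2000.

\end{thebibliography}

\end{document}
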